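\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Dop}{\mathsf D}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\title{DP-Muon Stationarity: A Short Proof via Spherical Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stationarity theorem of Kim and Fan for DP-Muon
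and its bias-corrected variant, with the same hypotheses and constants.
The original proof controls the bias of the update through the heat semigroup,
and its magnitude through a separate Taylor expansion. We obtain both from one
comparison with a paraboloid. Applied once, the comparison gives the
second-order bias. Applied twice, it gives the fourth-order bias. Applied in
dimension one, it gives the update magnitude. A single recursion for the
momentum error then yields stationarity. The same proof covers rotation-invariant
noise that is not Gaussian.
\end{abstract}

\section{Introduction}
Differentially private (DP) training clips per-example gradients and adds noise
to their sum \citep{abadi}. Muon passes a momentum matrix through a
Newton--Schulz map $Q$ before taking a step \citep{jordan}. When the two are
combined, centered noise at the input of $Q$ shifts the mean of its output.
\citet{kimfan} analyze this combination, DP-Muon, together with a variant,
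DP-MuonBC, that estimates the shift from antithetic probes and subtracts it.

Their main theorem (Theorem~4.3 there) has two parts. The first bounds the
average gradient norm for any update with conditional bias at most $b$ and
root-mean-square magnitude at most $K$. The second gives values of $b$ and $K$
for the two algorithms.

These two values measure the same thing, namely how far a symmetric average of
a function lies from its value at the center. A Gaussian average is a mixture
of averages over spheres, and an antithetic pair is a sphere in dimension one.
One inequality for spherical means therefore gives both values.

\paragraph{Contributions and scope.}
We prove both parts of the theorem and recover the adaptive bias theorem
(Theorem~3.1 there) on the way. Appendices~\ref{app:map}--\ref{app:descent}
contain the whole proof. It invokes no lemma of Kim and Fan. Beyond elementary
calculus, linear algebra and probability, it uses only the mean value inequality
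for subharmonic functions, whose one-line proof we recall.
Table~\ref{tab:steps} lists the changes. The second part is proved by a
different method. The first part remains a descent argument, with two of its
computations removed.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}lXl@{}}
\toprule
Task & \citet{kimfan} & This proof\\
\midrule
Output bias & Heat semigroup, heat equation and an iterated integral remainder (their Appendix C) & Lemma~\ref{lem:mean}\\
Update magnitude & A separate Taylor lemma (their Lemma D.1) & Lemma~\ref{lem:mean} with $d=1$\\
Derivatives of $Q$ & Form of the derivatives of the normalization, then composition with the iteration (their Lemma B.1) & Homogeneity\\
Pre-noise momentum & A two-index array of fluctuations (their Lemma E.1) & Jensen's inequality\\
Momentum lag & Multi-step displacements and a weighted-age formula (their Lemma E.1) & A one-step bound\\
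\bottomrule
\end{tabularx}
\caption{Steps of the original proof and their replacements.}
\label{tab:steps}
\end{table}

\paragraph{Related work.}
The only earlier proof of the theorem known to us is the original one.
From it we keep the conditioning just before the current noise, the algebraic
identity \eqref{eq:identity}, the binomial-series bound on $Q$ and a
chi-square moment computation. Pairing descent with a recursion for the
momentum error follows \citet{cutkosky}; we adapt their recursion to
unnormalized momentum started at zero. Reducing bias through powers of a bias
operator is the iterated bootstrap \citep{hall}, studied for Gaussian shifts by
\citet{koltchinskii}. Comparison with a paraboloid is a standard device for
elliptic equations \citep{gilbarg}, and we claim only its use here.
\citet{kimoh} and \citet{peng} analyze finite Newton--Schulz iterations without
privacy. \citet{gaponov} obtain a clipping term for private Muon that depends
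only on the centered gradient variance and the threshold. Their analysis
assumes exact orthogonalization and has no bias correction.

\section{The private momentum iteration}
\label{sec:algorithm}
\subsection{Geometry and gradient release}
The variable $W=(W^{(\ell)})_\ell$ is a finite tuple of matrices of shapes
$m_\ell\times n_\ell$. Put $d_\ell=m_\ell n_\ell$, $D=\sum_\ell d_\ell$ and
$R=\sum_\ell\min(m_\ell,n_\ell)$. For such a tuple, $\norm X$ is the largest
operator norm of a block, $\norm X_*$ is the sum of the nuclear norms of the
blocks, and $\norm X_F$ is the Euclidean norm. Thus
\begin{equation}
 |\inner XY|\le\norm X_*\norm Y,\qquad \norm X_*\le\sqrt R\norm X_F.
 \label{eq:norms}
\end{equation}

The objective $f$ is the mean of $N$ differentiable losses, with any auxiliary
parameters frozen. Let $G_{t,i}$ be the gradient of loss $i$ at $W_{t-1}$ over
all queried coordinates, and let $G_{t,i}^W$ be its matrix part. Then
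$g_t:=\nabla f(W_{t-1})=N^{-1}\sum_iG_{t,i}^W$. For $C>0$ and $\tau_c\ge0$, the
clipping factor is $a_{t,i}=\min\{1,C/(\norm{G_{t,i}}_2+\tau_c)\}$, read as $1$
when the denominator vanishes.

Fix $\pi\in(0,1]$, $B=\pi N$, $\nu,\eta>0$ and $\beta\in[0,1)$. Starting from a
fixed $W_0$ and $M_0=0$, iterate
\begin{equation}
 A_t=\beta M_{t-1}+\frac1B\sum_{i=1}^N I_{t,i}a_{t,i}G_{t,i}^W,\qquad
 M_t=A_t+Z_t,\qquad W_t=W_{t-1}-\eta O_t.
 \label{eq:iteration}
\end{equation}
The variables $I_{t,i}\sim\operatorname{Bernoulli}(\pi)$ and
$Z_t\sim\mathcal N(0,\nu^2I_D)$ are independent of one another and of the full
history $\F_{t-1}$. The direction $O_t$ is $\F_t$-measurable. Both $A_t$ and
$g_t$ are measurable with respect to $\G_t=\sigma(\F_{t-1},(I_{t,i})_i)$,
and $Z_t$ is independent of $\G_t$.

\subsection{The matrix map and the two directions}
Let $p(z)=\sum_{j=0}^{\kappa}\binom{2j}{j}4^{-j}z^j$, a truncation of the series
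for $(1-z)^{-1/2}$. For $\gamma>0$ and integers $\kappa,q\ge1$, the smooth
Newton--Schulz map of a matrix $A$ is
\begin{equation}
 Q(A)=Y_q,\qquad Y_0=\frac{A}{\sqrt{\gamma^2+\norm A_F^2}},\qquad
 Y_{k+1}=p(I-Y_kY_k^\top)Y_k.
 \label{eq:map}
\end{equation}
Kim and Fan transpose tall matrices before and after the iteration. This gives
the same map, since $p(I-YY^\top)Y=Yp(I-Y^\top Y)$. Each block has its own map
$Q_\ell$, and $Q$ acts blockwise on tuples.

\begin{lemma}[Boundedness of the map]
\label{lem:map}
The map \eqref{eq:map} is smooth, each of its partial derivatives of every order
is bounded, and $\norm{Q(A)}_\op\le1$.
\end{lemma}
The derivative bounds hold because scaling $\gamma$ and $A$ together leaves $Q$
unchanged (Appendix~\ref{app:map}).

At each step, draw fresh independent standard Gaussian matrices $U_{\ell,j}$
for $1\le j\le J_\ell$. The DP-MuonBC direction of strength $\lambda\ge0$ is
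\begin{equation}
 O_t^{(\ell)}=(1+\lambda)Q_\ell(M_t^{(\ell)})
 -\frac{\lambda}{2J_\ell}\sum_{j=1}^{J_\ell}\sum_{\pm}
 Q_\ell(M_t^{(\ell)}\pm\nu U_{\ell,j}).
 \label{eq:direction}
\end{equation}
Ordinary DP-Muon is the case $\lambda=0$.

\section{Bias and magnitude from spherical means}
\subsection{One averaging inequality}
Call a random vector \emph{spherical} if its law is invariant under all
orthogonal maps. In dimension one this means that the law is symmetric.
The Laplacian $\Delta$ acts componentwise on vector-valued maps.

\begin{lemma}[Comparison with a paraboloid]
\label{lem:mean}
Let $Z\in\R^d$ be spherical with $\E|Z|^2=d\nu^2$, and let $F$ be a bounded
$C^2$ map from $\R^d$ to a finite-dimensional normed space. For every $x$,
\begin{equation}
 \norm{\E F(x+Z)-F(x)}\le\frac{\nu^2}{2}\sup_y\norm{\Delta F(y)}.
 \label{eq:mean}
\end{equation}
\end{lemma}
Adding a suitable multiple of $|z|^2$ makes a scalar component of $F$
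subharmonic, and the expectation of that paraboloid is the right side of
\eqref{eq:mean} (Appendix~\ref{app:means}).

\subsection{The constants of the two algorithms}
Following Kim and Fan, set
\[
 \mathsf M_{2j,\ell}=\sup_X\norm{\Delta^jQ_\ell(X)}_\op,\qquad
 H_{2,\ell}=\sup_X\sup_{\norm U_F=\norm V_F=1}\norm{Q_\ell''(X)[U,V]}_F.
\]
These are finite by Lemma~\ref{lem:map}. Define
\begin{align}
 b_{\lambda,\ell}&=|1-\lambda|\frac{\nu^2\mathsf M_{2,\ell}}2
       +\lambda\frac{\nu^4\mathsf M_{4,\ell}}4,
 &b_\lambda&=\max_\ell b_{\lambda,\ell},\\
 \Xi^2&=\sum_\ell\left(\frac{\nu^2H_{2,\ell}}2\right)^2
       \left(d_\ell^2+\frac{2d_\ell}{J_\ell}\right),
 &K_\lambda&=1+\lambda\min\{2,\Xi\}.
 \label{eq:xi}
\end{align}
For a map $F$ on block $\ell$, write $\Dop F(X)=\E F(X+Z_t^{(\ell)})-F(X)$.

\begin{proposition}[Conditional bias and update magnitude]
\label{prop:constants}
For the direction \eqref{eq:direction} and all $t,\ell$,
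\begin{equation}
 \E[O_t^{(\ell)}\mid\G_t]-Q_\ell(A_t^{(\ell)})
 =\big[(1-\lambda)\Dop-\lambda\Dop^2\big]Q_\ell(A_t^{(\ell)}),
 \label{eq:identity}
\end{equation}
and this matrix has operator norm at most $b_{\lambda,\ell}$. Moreover,
$\E\norm{O_t}^2\le K_\lambda^2$.
\end{proposition}
Both bounds are instances of Lemma~\ref{lem:mean}. For the bias, $Z$ is the
privacy noise. For the magnitude, $Z$ is the sign $\pm\nu$ in
\eqref{eq:direction}, with everything else held fixed
(Appendix~\ref{app:means}).

\section{The finite-horizon guarantee}
\subsection{Smoothness and the error terms}
\begin{assumption}[Smooth objective]
\label{ass:smooth}
We have $f\ge f_*>-\infty$ and $\norm{\nabla f(X)-\nabla f(Y)}_*\le L\norm{X-Y}$
for all $X,Y$.
\end{assumption}
Let $s_t=\sum_{j=0}^{t-1}\beta^j$ and $w_{t,j}=\beta^{t-j}/s_t$, so that
$\sum_{j=1}^tw_{t,j}=1$. The clipping, noise and orthogonalization terms are
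\begin{gather*}
 \mathcal B_T=\sqrt R\max_{t\le T}\E\,\frac1N\sum_i(1-a_{t,i})\norm{G_{t,i}}_2,\\
 v_C^2=\frac{(1-\pi)C^2}{B}+D\nu^2,\qquad
 \Gamma_T=\frac1T\sum_{t=1}^T\Big(\sum_{j=1}^tw_{t,j}^2\Big)^{1/2},\\
 \mathcal E_T(\alpha)=\frac1T\sum_{t=1}^T\frac1{s_t}\sum_\ell
 \E\Big[\alpha\|A_t^{(\ell)}\|_*
       -\big\langle A_t^{(\ell)},Q_\ell(A_t^{(\ell)})\big\rangle\Big]_+.
\end{gather*}

\subsection{Stationarity}
\begin{theorem}[{\citealp[Theorem~4.3]{kimfan}}]
\label{thm:main}
Run \eqref{eq:iteration} under Assumption~\ref{ass:smooth}. Suppose that
constants $b\ge0$ and $K\ge1$ satisfy, for every $t\le T$,
\begin{equation}
 \norm{\E[O_t\mid\G_t]-Q(A_t)}\le b\quad\text{a.s.},\qquad
 \E\norm{O_t}^2\le K^2.
 \label{eq:hyp}
\end{equation}
Then, for every constant $\alpha\in(b,1]$,
\begin{multline}
 \frac1T\sum_{t=1}^T\E\norm{g_t}_*\le\frac1{\alpha-b}\bigg\{
 \frac{f(W_0)-f_*}{\eta T}+\frac{L\eta K^2}{2}+\mathcal E_T(\alpha)\\
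 +(\alpha+1)\Big[\mathcal B_T+\frac{L\eta K\beta}{1-\beta}
                 +\sqrt R\,v_C\Gamma_T\Big]\bigg\}.
 \label{eq:main}
\end{multline}
DP-MuonBC satisfies \eqref{eq:hyp} with $b=b_\lambda$ and $K=K_\lambda$.
DP-Muon satisfies it with $b=\max_\ell\nu^2\mathsf M_{2,\ell}/2$ and $K=1$.
\end{theorem}
The original statement also assumes $\E\norm{O_t}\le K$, which follows from
\eqref{eq:hyp} by Cauchy--Schwarz. The proof, in Appendix~\ref{app:descent},
follows the unnormalized error $M_t-s_tg_t$. Clipping and momentum lag enter its
recursion as one term, and its conditional mean is the error of $A_t$.

\paragraph{Two by-products.}
Appendix~\ref{app:extra} extends the theorem to spherical noise that is not
Gaussian. It also gives a short derivation of the estimate of $\mathcal E_T(1)$
that Kim and Fan use with their theorem. Neither is needed for
Theorem~\ref{thm:main}.

\section{Conclusion}
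The second-order bias of DP-Muon, the fourth-order bias of its correction and
the magnitude of that correction all follow from one inequality for spherical
means. Together with a descent argument, this proves the stationarity theorem
with every constant unchanged.

\appendix

\section{Homogeneity of the Newton--Schulz map}
\label{app:map}
\begin{proof}[Proof of Lemma~\ref{lem:map}]
A step of \eqref{eq:map} keeps the singular vectors and sends a singular value
$x\in[0,1]$ to $\phi(x)=xp(1-x^2)$. Since $0\le p(z)\le(1-z)^{-1/2}$ on $[0,1)$,
we have $\phi(x)\in[0,1]$. Hence $\norm{Q(A)}_\op\le1$.

As a function of the pair $(\gamma,A)\ne0$, the map is smooth and positively
homogeneous of degree $0$. A partial derivative of order $k$ is therefore
homogeneous of degree $-k$ and bounded on the unit sphere. So it is
$O(\gamma^{-k})$, uniformly in $A$.
\end{proof}

\section{Spherical means, bias and update moments}
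\label{app:means}
Recall the mean value inequality \citep[Theorem~2.1]{gilbarg}: if
$u\in C^2(\R^d)$ and $\Delta u\ge0$, the mean of $u$ over any sphere centered at
$0$ is at least $u(0)$. Indeed, by the divergence theorem, the derivative of this
mean in the radius is a positive multiple of the integral of $\Delta u$ over
the ball. For $d=1$ the inequality is midpoint convexity.

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
We may assume that $m=\sup\norm{\Delta F}$ is finite. For a linear functional
$\varphi$ of norm one, put
\[
 u(z)=\frac{m|z|^2}{2d}-\varphi\big(F(x+z)-F(x)\big).
\]
Then $\Delta u\ge0$ and $u(0)=0$. Given $|Z|$, the vector $Z$ is uniform on a
sphere, so $\E u(Z)\ge0$. This says that
$\varphi(\E F(x+Z)-F(x))\le m\nu^2/2$. Maximize over $\varphi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constants}]
\emph{Bias.} Fix a block and drop its index. In \eqref{eq:direction}, $Q$ is
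evaluated at $A_t+Z_t$ and at the points $A_t+Z_t\pm\nu U_j$. Each $\pm\nu U_j$
is an independent copy of $Z_t$. Hence
\[
 \E[O_t\mid\G_t]=\big[(1+\lambda)(I+\Dop)-\lambda(I+\Dop)^2\big]Q(A_t),
\]
which expands to \eqref{eq:identity}. Lemma~\ref{lem:map} permits
differentiation under the expectation, so $\Dop Q$ is smooth and
$\Delta\Dop Q=\Dop\Delta Q$. Write $\norm F_\infty=\sup_X\norm{F(X)}_\op$.
By Lemma~\ref{lem:mean},
\[
 \norm{\Dop Q}_\infty\le\frac{\nu^2}2\mathsf M_2,\qquad
 \norm{\Dop^2Q}_\infty\le\frac{\nu^2}2\norm{\Dop\Delta Q}_\infty
 \le\frac{\nu^4}4\mathsf M_4.
\]
The triangle inequality gives the bias bound.

\emph{Magnitude.} Fix $M_t$ and the probes, and consider the curve of tuples
\[
 F(s)=\Big(\frac1{J_\ell}\sum_jQ_\ell(M_t^{(\ell)}+sU_{\ell,j})\Big)_\ell,
 \qquad s\in\R.
\]
Then $\norm{F(s)}\le1$ and $O_t=F(0)-\lambda V$, where
$V=\frac12[F(\nu)+F(-\nu)]-F(0)$. Thus $\norm V\le2$. Also,
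Lemma~\ref{lem:mean} with $d=1$ and $Z=\pm\nu$ gives
\[
 \norm V\le\frac{\nu^2}2\sup_s\norm{F''(s)}
 \le\frac{\nu^2}2\max_\ell H_{2,\ell}S_\ell,\qquad
 S_\ell=\frac1{J_\ell}\sum_j\norm{U_{\ell,j}}_F^2.
\]
The variable $S_\ell$ has mean $d_\ell$ and variance $2d_\ell/J_\ell$. Bounding
the maximum of the squares by their sum gives $\E\norm V^2\le\Xi^2$.
By Minkowski's inequality, $(\E\norm{O_t}^2)^{1/2}\le1+\lambda\min\{2,\Xi\}$.
\end{proof}

\section{The momentum error and stationarity}
\label{app:descent}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The values of $b$ and $K$ for the two algorithms come from
Proposition~\ref{prop:constants}, so it remains to prove \eqref{eq:main}.
We may assume $\mathcal B_T<\infty$. The expectations below are then finite,
because $O_t$ and $M_t$ are square integrable and $\nabla f$ is Lipschitz.

\emph{Momentum error.} Put $e_t=M_t-s_tg_t$, with $s_0=0$ and $g_0=g_1$.
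Since $s_t=1+\beta s_{t-1}$ and $B=\pi N$, we have $e_0=0$ and
$e_t=\beta e_{t-1}+\rho_t+\xi_t$, where
\[
 \rho_t=\frac1N\sum_i(a_{t,i}-1)G_{t,i}^W+\beta s_{t-1}(g_{t-1}-g_t),\qquad
 \xi_t=Z_t+\frac1B\sum_i(I_{t,i}-\pi)a_{t,i}G_{t,i}^W.
\]
Thus $e_t/s_t=\sum_{j\le t}w_{t,j}(\rho_j+\xi_j)$.
We have $s_{t-1}\le1/(1-\beta)$ and $\E\norm{g_{t-1}-g_t}_*\le L\eta K$, so
$\E\norm{\rho_t}_*\le\mathcal B_T+L\eta K\beta/(1-\beta)$.
Given $\F_{t-1}$, the summands of $\xi_t$ are centered and independent.
Hence the $\xi_t$ are orthogonal in $L^2$, and
$\E\norm{\xi_t}_F^2\le D\nu^2+N\pi(1-\pi)C^2/B^2=v_C^2$.
With \eqref{eq:norms} and Cauchy--Schwarz, this yields
\begin{equation}
 \frac{\E\norm{e_t}_*}{s_t}\le\mathcal B_T+\frac{L\eta K\beta}{1-\beta}
 +\sqrt R\,v_C\Big(\sum_{j\le t}w_{t,j}^2\Big)^{1/2}.
 \label{eq:error}
\end{equation}

\emph{Descent.} Let $\psi_t(X)=\alpha\norm X_*-\inner X{Q(A_t)}$. This function
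is $(\alpha+1)$-Lipschitz for $\norm\cdot_*$, since $\norm{Q(A_t)}\le1$.
Therefore
\begin{equation}
 (\alpha-b)\E\norm{g_t}_*-\E\inner{g_t}{O_t}
 \le\E\psi_t(g_t)
 \le\E\psi_t(A_t/s_t)+(\alpha+1)\frac{\E\norm{e_t}_*}{s_t}.
 \label{eq:step}
\end{equation}
The first inequality is the bias hypothesis, after conditioning on $\G_t$.
The second uses the Lipschitz bound and Jensen's inequality for
$A_t-s_tg_t=\E[e_t\mid\G_t]$. Integrating $\nabla f$ along the step gives
\[
 \inner{g_t}{O_t}\le\frac{f(W_{t-1})-f(W_t)}{\eta}+\frac{L\eta}2\norm{O_t}^2.
\]
Insert this and \eqref{eq:error} into \eqref{eq:step}, and average over
$t\le T$. The values of $f$ telescope, and
$T^{-1}\sum_t\E\psi_t(A_t/s_t)\le\mathcal E_T(\alpha)$ by definition.
Dividing by $\alpha-b$ gives \eqref{eq:main}.
\end{proof}

\section{Two by-products}
\label{app:extra}
\subsection{Spherical noise}
Let $Z_t$ have any fixed spherical law on $\R^D$ with $\E\norm{Z_t}_F^2=D\nu^2$
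and finite fourth moment. Draw the $\nu U_{\ell,j}$ as independent copies of
$Z_t^{(\ell)}$. Each block $Z_t^{(\ell)}$ is then centered and spherical, with
second moment $d_\ell\nu^2$. The only further property of the Gaussian law used
above was the variance of $S_\ell$. Hence Theorem~\ref{thm:main} holds with
$2d_\ell$ in \eqref{eq:xi} replaced by $\operatorname{Var}\norm{U_{\ell,1}}_F^2$.
This includes the densities proportional to $\exp(-c\norm z_F)$ that are used
for pure differential privacy \citep{chaudhuri}.

\subsection{The orthogonalization term}
Suppose that all blocks share $\kappa$ and $q$, and put $n=(\kappa+1)^q$ and
$\gamma_{\max}=\max_\ell\gamma_\ell$. Kim and Fan show that
\begin{equation}
 \mathcal E_T(1)\le\frac{R(\gamma_{\max}+C+\nu\sqrt D)}{\sqrt{2en}}.
 \label{eq:gapfree}
\end{equation}
We follow their derivation, but obtain the known residual contraction behind it
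\citep[see also][]{kenney,kimoh} by comparing coefficients.

The polynomial $p^2$ has nonnegative coefficients and agrees with $1/(1-z)$
through degree $\kappa$. So $(1-z)p(z)^2\ge1-z^{\kappa+1}$ on $[0,1]$, that is,
$1-\phi(x)^2\le(1-x^2)^{\kappa+1}$. Iterating gives
\[
 x\big(1-\phi^{\circ q}(x)\big)\le x(1-x^2)^n\le xe^{-nx^2}\le(2en)^{-1/2},
 \qquad 0\le x\le1.
\]
Apply this to the $R$ normalized singular values of $A_t$. Each normalizer is at
most $\gamma_{\max}+\norm{A_t}_F$, so
\[
 \sum_\ell\Big[\|A_t^{(\ell)}\|_*
 -\big\langle A_t^{(\ell)},Q_\ell(A_t^{(\ell)})\big\rangle\Big]_+
 \le\frac{R(\gamma_{\max}+\norm{A_t}_F)}{\sqrt{2en}}.
\]
By \eqref{eq:iteration}, $\E\norm{A_t}_F\le s_t(C+\nu\sqrt D)$.
Since $s_t\ge1$, this proves \eqref{eq:gapfree}.
\end{document}
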